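# Curvature Along Lines: Tight Bounds for Deterministic Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the deterministic oracle complexity of finding Goldstein stationary points of Lipschitz functions whose negative curvature along line segments is bounded. For an $L$-Lipschitz objective with initial gap $\Delta$, randomized algorithms find a $(\delta,\epsilon)$-stationary point with $O(\Delta L^2\delta^{-1}\epsilon^{-3})$ queries in any dimension. Kong and Lewis gave a deterministic algorithm using $O(\Delta L^2\Lambda\delta^{-1}\epsilon^{-4})$ queries, where the *nonconvexity modulus* $\Lambda$ bounds the negative curvature along segments of length $\delta$. Whether the extra factor $\Lambda/\epsilon$ is necessary has remained open. We prove that it is: their bound is optimal jointly in all five parameters, provided that $\epsilon$ is small and $\delta$ is not exponentially small in $1/\epsilon^2$. The lower bound holds even when each query reveals the objective on a neighborhood of the query point. In the standard regime $\delta=\epsilon$, the deterministic complexity is therefore $\Theta(\epsilon^{-5})$, against the randomized $O(\epsilon^{-4})$, and the hard objectives can be taken to be ReLU networks with three hidden layers.

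## 1 Introduction

Many objectives in modern machine learning are neither smooth nor convex. Rectified units, pooling and clipping all create kinks, and near a kink the gradient need not be small, even at a minimizer. A standard goal in this setting is a *$(\delta,\epsilon)$-stationary point*: a point at which some convex combination of subgradients, taken within distance $\delta$, has norm at most $\epsilon$ (Goldstein, 1977). Randomized algorithms find such points with $O(\delta^{-1}\epsilon^{-3})$ queries, regardless of dimension (Zhang et al., 2020; Davis et al., 2022; Cutkosky et al., 2023). This rate is optimal with stochastic gradients (Cutkosky et al., 2023) and with exact ones (Kornowski, 2026a).

Randomness is essential to these results. No deterministic algorithm has a dimension-free guarantee over all Lipschitz functions (Jordan et al., 2023; Tian and So, 2024), and the deterministic complexity is in fact exponential in the dimension (Kornowski, 2026b; Ding and Yuan, 2026). Kong and Lewis (2024) identified a one-dimensional condition which removes this obstruction. Restrict the objective to any segment of length $\delta$, and suppose that the negative part of its second derivative has mass at most $\Lambda$. Then $O(\Lambda/\epsilon)$ deterministic queries on the segment can replace one random query, which gives the rate $O(\Lambda\delta^{-1}\epsilon^{-4})$. Unlike weak convexity, this condition permits concave kinks. It is also natural for neural networks: as functions of their inputs, ReLU networks with $\ell^1$-controlled weights have bounded curvature along lines at every width and depth (Huster et al., 2018; Nakhleh and Nowak, 2026).

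The complexity of this class has nevertheless been unknown. The impossibility results for deterministic algorithms do not control $\Lambda$, and lower bounds which also apply to randomized algorithms cannot exceed $\delta^{-1}\epsilon^{-3}$. Nor is it enough to show that one line search is expensive. An algorithm might share queries among many lines, or use function values to avoid line searches altogether. We show that no such strategy improves on the Kong–Lewis bound. Our contributions are the following.

1. **The cost of prescribing gradients.** We show that the gradient of a function can be changed at finitely many points at a cost in curvature which depends only on the exact collinearities among those points (Lemma 2.3).

2. **A lower bound for ReLU networks.** For $\delta=\epsilon$, every deterministic algorithm needs $\Omega(\epsilon^{-5})$ queries on some ReLU network with three hidden layers whose curvature is bounded along every entire line (Theorem 3.2).

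3. **Optimality in all parameters.** We prove that the deterministic complexity is $\Theta(\Delta L^2\Lambda\delta^{-1}\epsilon^{-4})$, for any ratio $\Lambda/L$ and for $\delta$ down to an exponentially small scale (Theorem 4.1).

## 2 Objectives with bounded curvature along lines

### 2.1 Stationarity and the nonconvexity modulus

Throughout, $\|\cdot\|$ is the Euclidean norm and $(\cdot)_+$ is the coordinatewise positive part. For a Lipschitz function $f:\mathbb R^d\to\mathbb R$ with Clarke subdifferential $\partial f$, let
$$\partial_\delta f(x):=\operatorname{conv}\bigcup_{\|x'-x\|\le\delta}\partial f(x').$$
The point $x$ is *$(\delta,\epsilon)$-stationary* if $\partial_\delta f(x)$ contains a vector of norm at most $\epsilon$.

The Clarke subdifferential is the convex hull of the limits of gradients taken outside any fixed null set (Clarke, 1983, Theorem 2.5.1). Consequently, for any vector $\xi\ne0$,
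$$\langle\nabla f(x'),\xi\rangle\ge\theta\ \text{ for a.e. }x'\text{ with }\|x'-x\|<\tfrac32
\quad\Longrightarrow\quad
\operatorname{dist}(0,\partial_1f(x))\ge\frac{\theta}{\|\xi\|}. \tag{1}$$

For a Lipschitz function $h$ on an open interval $J$, let $N(h;J)$ be the mass of the negative part of the distributional derivative $D^2h$. We set $N(h;J)=\infty$ if $D^2h$ is not a measure. For piecewise linear $h$, this is the sum of all decreases in slope. Define
$$\Lambda_f(r):=\sup_{x\in\mathbb R^d,\ \|v\|=1}N\big(t\mapsto f(x+tv);\,(0,r)\big),\qquad \Lambda_f(\infty):=\sup_{r>0}\Lambda_f(r).$$
Up to a constant normalization, $\Lambda_f$ is the nonconvexity modulus of Kong and Lewis (2024). It is subadditive in $f$ and vanishes for convex $f$. It does not increase when $f$ is precomposed with a linear map of norm at most one.

We study the class $\mathcal F$ of functions $f:\mathbb R^d\to\mathbb R$, in all dimensions $d$, such that
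$$f\text{ is $L$-Lipschitz},\qquad \Lambda_f(\delta)\le\Lambda,\qquad f(0)-\inf f\le\Delta .$$

### 2.2 Deterministic algorithms and the known upper bound

A *deterministic local algorithm* knows $d$ and the positive parameters $L,\Lambda,\Delta,\delta,\epsilon$. It chooses each query $x_t$ as an arbitrary function of the germs of $f$ at $x_1,\dots,x_{t-1}$. Two functions have the same germ at a point if they agree on some neighborhood of it, so the germ determines the value, all subgradients and all higher derivatives. We count the output as a query.

Let $\mathsf T$ be the least $T$ such that some deterministic local algorithm queries a $(\delta,\epsilon)$-stationary point within $T$ steps for every $f\in\mathcal F$.

**Proposition 2.1** (Kong and Lewis, 2024, up to constants).
$$\mathsf T\le 1+\Big(1+\frac{4\Delta}{\delta\epsilon}\Big)\Big(1+\frac{16L^2}{\epsilon^2}\Big)\Big\lceil\frac{4\Lambda}{\epsilon}\Big\rceil .$$

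Their algorithm needs only function values and directional subgradients. Appendix A.1 gives a short proof in our model. The three factors count the descent steps, the line searches per descent step, and the queries per line search. We write
$$\mathcal Q:=\frac{\Delta}{\delta\epsilon}\cdot\frac{L^2}{\epsilon^2}\cdot\frac{\Lambda}{\epsilon}=\frac{\Delta L^2\Lambda}{\delta\epsilon^4}.$$

### 2.3 The cost of prescribing gradients

Earlier deterministic lower bounds alter the objective near the query points so that it reports misleading gradients (Jordan et al., 2023; Tian and So, 2024). We do the same, but we must account for the curvature that these alterations create. For a Lipschitz function $h$ on $[a,b]$ whose second derivative is a finite measure, consider the seminorm
$$I(h):=|h'(a^+)|+|h'(b^-)|+\|D^2h\|_{\mathrm{TV}(a,b)} .$$

**Lemma 2.2.** *For every such $h$, we have $I(h_+)\le I(h)$.*

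This is a variant, with simpler boundary terms, of Lemma 4.2 of Nakhleh and Nowak (2026). Related statements appear in Savaré (1996) and Huster et al. (2018). It controls the curvature of a function clipped between two others, and yields the following.

**Lemma 2.3.** *Let $x_1,\dots,x_T\in\mathbb R^d$ be distinct, and let $h_t$ be a $C^2$ function defined near $x_t$ with $h_t(x_t)=0$. Define the **load***
$$\lambda:=\sup_{\ell}\sum_{t:\,x_t\in\ell}|\langle\nabla h_t(x_t),v_\ell\rangle|,$$
*where $\ell$ ranges over lines and $v_\ell$ is a unit direction of $\ell$. For every $\omega>0$ there is a Lipschitz function $\beta:\mathbb R^d\to[-\omega,\omega]$ such that:*

*(a) $\beta=h_t$ near $x_t$, for each $t$;*

*(b) at a.e. $x$, either $\|\nabla\beta(x)\|\le\omega$, or $\|x-x_t\|\le\omega$ and $\nabla\beta(x)=\nabla h_t(x)$ for some $t$;*

*(c) $\Lambda_\beta(\infty)\le2\lambda+\omega$.*

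*If all $h_t$ are affine, then $\beta$ is a ReLU network with three hidden layers.*

Both lemmas are proved in Appendix A.2. The bound in (c) does not depend on the number of points or on their spacing. Moreover, a change of gradient orthogonal to a line contributes nothing to the load on that line.

## 3 A lower bound for ReLU networks

### 3.1 A schedule for revealing directions

We use a resisting oracle, which chooses the directions defining the objective while the algorithm runs (Nemirovski and Yudin, 1983; Carmon et al., 2020). We may assume that the algorithm makes $T$ distinct queries, since repeated queries can be skipped and extra ones appended.

Fix positive integers $K,n,m$, and let $T:=Knm$ and $d:=4T$. Divide the queries into consecutive *stages* $s=1,\dots,Kn$ of $m$ queries each. Divide the stages into consecutive *phases* $i=0,\dots,K-1$ of $n$ stages each, and let $S_i$ be the set of stages in phase $i$. The oracle chooses unit vectors at the following times:

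- $w_0$ before the first query;
- $w_s$ at the beginning of stage $s$;
- $u_{i+1}$ at the end of phase $i$.

Each vector is chosen orthogonal to all earlier vectors and all earlier queries. This is possible because $T+Kn+K+1\le d$.

Let $V_s$ be the linear span of the queries in stages $1,\dots,s$, with $V_0=\{0\}$. A query in stage $s$ is *stale* if it belongs to $V_{s-1}$, and *fresh* otherwise.

**Lemma 3.1.** *Let $\ell$ be a line with direction $v$.*

*(a) If a query on $\ell$ belongs to phase $i$ and is not the earliest query on $\ell$, then $v\perp u_j$ for all $j>i$.*

*(b) If a stale query on $\ell$ belongs to stage $s$ and is not the earliest stale query on $\ell$, then $v\perp w_s$.*

*(c) At most $m+1$ fresh queries lie on $\ell$.*

*Proof.* In (a), $v$ is parallel to the difference of two queries made before $u_j$ was chosen. In (b), two distinct points of $\ell$ lie in $V_{s-1}$, which is orthogonal to $w_s$. For (c), let $s$ be the last stage with a fresh query on $\ell$. Then $\ell\not\subset V_{s-1}$, so $\ell$ meets $V_{s-1}$ in at most one point. Hence $\ell$ contains at most one query from the stages before $s$, and at most $m$ from stage $s$. ∎

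### 3.2 The hard networks

**Theorem 3.2.** *There is a universal constant $c>0$ with the following property. Suppose that*
$$\Lambda\ge L,\qquad \epsilon\le cL,\qquad \frac1c\le\frac{\Delta}{\delta\epsilon}\le\frac{L^2}{\epsilon^2}.$$
*For every deterministic local algorithm there is a ReLU network $f\in\mathcal F$, with three hidden layers, input dimension $O(\mathcal Q)$ and $\Lambda_f(\infty)\le\Lambda$, such that none of the first $\lfloor c\mathcal Q\rfloor$ queries is $(\delta,\epsilon)$-stationary.*

The proof is in Appendix A.4. Taking $L=\Lambda=\Delta=1$ and $\delta=\epsilon$ gives the bound $\Omega(\epsilon^{-5})$.

To describe the construction, normalize $\delta=1$ and let $\eta$ be a constant multiple of $\epsilon/L$. The objective is a uniformly small perturbation of the convex function $\eta\sum_{j\le K}(5-\langle u_j,x\rangle)_+$. During phase $i$, the oracle erases the gradient components along $u_{i+1},\dots,u_K$. This alone would create stationary points, so it also adds a false component:
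$$c_t:=\begin{cases}\eta w_0,& x_t\text{ is fresh},\\ w_s,& x_t\text{ is stale and belongs to stage }s.\end{cases}\tag{2}$$

The two answers consume different resources. The vector $\eta w_0$ can be reused without helping to produce a small convex combination, but each use adds up to $\eta$ to the load on a line. The vectors $w_s$ together add at most one to the load on any line, but an average of many more than $\eta^{-2}$ of them is small. Lemma 3.1 lets the oracle spend only one new $w_s$ for every $m\asymp\Lambda/\epsilon$ queries, so the two budgets multiply.

## 4 Optimal complexity in all parameters

Our main result removes the assumption $\Lambda\ge L$ and allows much smaller values of $\delta$.

**Theorem 4.1.** *There are universal constants $c,C>0$ with the following property. Let $M:=\min\{L,\Lambda\}$, and suppose that*
$$\epsilon\le cM,\qquad \frac1c\le\frac{\Delta}{\delta\epsilon}\le\exp\Big(\frac{cM^2}{\epsilon^2}\Big).$$
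*Then*
$$c\,\frac{\Delta L^2\Lambda}{\delta\epsilon^4}\ \le\ \mathsf T\ \le\ C\,\frac{\Delta L^2\Lambda}{\delta\epsilon^4}.$$
*The lower bound holds in dimension $O(\mathcal Q)$.*

The upper bound is Proposition 2.1, and the lower bound is proved in Appendix A.6.

### 4.1 The floor and the walls

Two features of Section 3 must change. First, its convex base function has Lipschitz constant $\eta\sqrt K$, which limits the number of phases to $\eta^{-2}$. We replace it by a nonconvex *floor*. In $\mathbb R^K$, let $E_i$ be the span of the first $i$ coordinate vectors, and let $P_i$ be the orthogonal projection onto $E_i$.

**Lemma 4.2.** *Let $0<\eta\le1/8000$, and let $K\ge1$ satisfy $\ln K\le(8000\eta)^{-2}$. There is a $C^\infty$, $1$-Lipschitz function $F:\mathbb R^K\to\mathbb R$, nonincreasing in each coordinate, with*
$$\Lambda_F(1)\le2+\eta,\qquad F(0)-\inf F\le500\eta K+\eta/2,$$
*which has the following property. Write $F_i:=F\circ P_i$. For every $z\in E_{K-1}$, there are $k\in\{0,\dots,K-1\}$ and a nonnegative vector $v$ with $\|v\|\le2$ such that:*

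*(a) $z_j\ge6$ for $1\le j\le k$;*

*(b) $\langle\nabla F_i(z'),-v\rangle\ge\eta$ whenever $i\in\{0,\dots,K\}\setminus\{k\}$, $\operatorname{dist}(z,E_i)\le2$ and $\|z'-z\|\le2$.*

The proof is in Appendix A.5. The function $F_i$ is the floor as seen during phase $i$. Near any given query, the lemma provides a descent direction shared by the true floor $F_K$ and by all relevant phases but one.

Second, when $\Lambda\ll L$, a small patch cannot create a false gradient of size $L$ within the curvature budget. We instead realize the vectors $w_s$ as true gradient components of steep *walls*, combined with the floor through a maximum. A maximum creates only convex kinks, which do not contribute to the modulus. Each wall is tilted downward along directions revealed after it, so that old walls cannot later be averaged into a small subgradient.

### 4.2 Comparison to randomized algorithms

The randomized bound $O(\Delta L^2\delta^{-1}\epsilon^{-3})$ applies to all of $\mathcal F$. Theorem 4.1 therefore separates deterministic from randomized complexity on this class by a factor of at least $\Omega(\Lambda/\epsilon)$. Letting $\Lambda\to\infty$ recovers the nonexistence of dimension-free deterministic algorithms for Lipschitz functions.

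**Remark 4.3.** An algorithm using $b$ random bits can be run deterministically on all $2^b$ seeds. Hence there is an objective in $\mathcal F$ on which, with probability one, none of its first $\lfloor c\,2^{-b}\mathcal Q\rfloor$ queries is stationary.

**Remark 4.4.** The hard networks in Theorem 3.2 have bounded curvature on every line. We do not bound their path norms, or the Lipschitz constants of the components in a difference-of-convex decomposition. Our lower bounds make no claim about the smaller classes defined by those quantities.

## 5 Conclusion, discussion, and open problems

We have shown that the deterministic complexity of Goldstein stationarity under a bounded nonconvexity modulus is the full product of the three costs in the Kong–Lewis analysis. In particular, the cost of a deterministic line search cannot be amortized across directions or across descent steps, even with complete local information.

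Our instances have dimension proportional to the number of queries, and it would be useful to know the smallest dimension in which the bound persists. Remark 4.3 also leaves open the exact tradeoff between queries and random bits. Sampling one grid point in each line search uses $O(\log(\Lambda/\epsilon))$ new bits each time, and we do not know whether these bits can be reused without a dependence on dimension.

## References

- Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.
- A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. *NeurIPS*, 2022.
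- Y. Ding and Y. Yuan. Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082, 2026.
- A. A. Goldstein. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 1977.
- T. Huster, C.-Y. J. Chiang, and R. Chadha. Limitations of the Lipschitz constant as a defense against adversarial examples. *ECML PKDD Workshops*, 2018.
- M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.
- S. Kong and A. S. Lewis. The cost of nonconvexity in deterministic nonsmooth optimization. *Mathematics of Operations Research*, 2024.
- G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026a.
- G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026b.
- J. Nakhleh and R. D. Nowak. Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546, 2026.
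- A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- G. Savaré. On the regularity of the positive part of functions. *Nonlinear Analysis*, 1996.
- L. Tian and A. M.-C. So. No dimension-free deterministic algorithm computes approximate stationarities of Lipschitzians. *Mathematical Programming*, 2024.
- J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

## A Appendix

### A.1 Proof of Proposition 2.1

We follow the descent scheme of Zhang et al. (2020) and Kong and Lewis (2024), using a uniform grid for the line search. Maintain a point $x$, initially $0$, and a vector $g\in\partial_\delta f(x)$. Stop when $\|g\|\le\epsilon$.

**Line search.** Let $e:=g/\|g\|$, $h(t):=f(x-te)$ and $q:=\lceil4\Lambda/\epsilon\rceil$. Query $x-t_je$ at $t_j:=j\delta/q$, for $j=1,\dots,q$. If $h(\delta)\le h(0)-\delta\epsilon/4$, move to $x-\delta e$ and reset $g$ to any subgradient there. This happens at most $4\Delta/(\delta\epsilon)$ times.

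Otherwise, integrate the inequality $h'(t)\le h'(t_j^-)+N(h;(t_{j-1},t_j))$ over each cell, with $t_0:=0$. This gives
$$-\frac\epsilon4<\frac{h(\delta)-h(0)}{\delta}\le\max_jh'(t_j^-)+\frac\Lambda q .$$
Thus $h'(t_j^-)>-\epsilon/2$ for some $j$. This one-sided derivative is at most the Clarke directional derivative of $f$ at $x-t_je$ in direction $-e$. Hence some $g'\in\partial f(x-t_je)$ has $\langle g',e\rangle<\epsilon/2$, and so $\langle g',g\rangle\le\|g\|^2/2$.

**Shortening $g$.** Replace $g$ by $g+\theta(g'-g)$, with $\theta:=\|g\|^2/(8L^2)$. The new squared norm is at most
$$(1-\theta)\|g\|^2+4L^2\theta^2=\|g\|^2\Big(1-\frac{\|g\|^2}{16L^2}\Big).$$
Therefore $\|g\|^{-2}$ increases by at least $1/(16L^2)$, and at most $1+16L^2/\epsilon^2$ line searches are made from each $x$. ∎

### A.2 Proofs of Lemmas 2.2 and 2.3

*Proof of Lemma 2.2.* Extend $h$ continuously to $\mathbb R$ by constants. Its second derivative then has total mass zero and total variation $I(h)$, so $I(h)=2N(h;\mathbb R)$. Let $k$ be a convex function with $D^2k=(D^2h)^-$. Then $h+k$ is convex, and so is $h_++k=\max\{h+k,k\}$. It follows that $D^2h_+$ is a measure with $N(h_+;\mathbb R)\le N(h;\mathbb R)$. Since $h_+$ is also constant on each side of $[a,b]$, we get $I(h_+)=2N(h_+;\mathbb R)\le I(h)$. ∎

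*Proof of Lemma 2.3.* Write $p_t:=\nabla h_t(x_t)$. Take $\rho>0$ small enough that the closed balls $B(x_t,2\rho)$ are disjoint and lie in the domains of the respective $h_t$.

**Construction.** On $B(x_t,2\rho)$, define
$$a_t(x):=\rho\,(\rho-\|x-x_t\|_1)_+,\qquad \beta_t:=(h_t+a_t)_+-(h_t-a_t)_+-a_t. \tag{3}$$
The function $\beta_t$ is $h_t$ clipped to $[-a_t,a_t]$, and it vanishes outside $B(x_t,\rho)$. Extend it by zero and set $\beta:=\sum_t\beta_t$. Then $\beta$ is Lipschitz and $|\beta|\le\rho^2$.

Since $h_t(x_t)=0<a_t(x_t)$, part (a) holds. At each point, $\beta$ equals $0$, $\pm a_t$ or $h_t$, and the gradients of two Lipschitz functions agree a.e. on the set where the functions agree. As $a_t$ is $\rho\sqrt d$-Lipschitz, part (b) holds for small $\rho$. If $h_t$ is affine, then (3) holds on all of $\mathbb R^d$, and it uses three layers of ReLUs.

**Curvature of one patch.** Restrict all functions to a line with unit direction $v$, and let $J$ be the interval on which $a_t>0$. If $J$ is empty, then $\beta_t$ vanishes on the line. Otherwise $J$ has length at most $2\rho$, and $a_t$ is concave on it. On $J$ we therefore have
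$$I(a_t)\le4\rho\sqrt d,\qquad I(h_t)\le2|\langle p_t,v\rangle|+O(\rho),$$
with the error uniform over all lines. Because $\beta_t$ vanishes outside $J$, Lemma 2.2 and (3) give
$$N(\beta_t;\mathbb R)=\tfrac12I(\beta_t)\le I(h_t)+\tfrac32I(a_t)\le2|\langle p_t,v\rangle|+O(\rho).$$

**Summing the patches.** It follows that $\Lambda_\beta(\infty)\le2\lambda(\rho)+O(\rho)$, where
$$\lambda(\rho):=\sup_\ell\sum_{t:\ \ell\cap B(x_t,\rho)\neq\emptyset}|\langle p_t,v_\ell\rangle| .$$
Consider any sequence $\rho\to0$, with lines nearly attaining these suprema. Along a subsequence, the set of indices in the sum is constant and the directions converge to some $v$. For any two of these indices, $x_t-x_{t'}$ is within $2\rho$ of a multiple of $v_\ell$, so in the limit it is a multiple of $v$. All the corresponding points therefore lie on one line with direction $v$. Hence $\limsup_{\rho\to0}\lambda(\rho)\le\lambda$, which proves (c). ∎

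### A.3 Normalization

For both lower bounds, set $M:=\min\{L,\Lambda\}$ and
$$\sigma:=\frac LM,\quad \eta:=\frac{50\epsilon}{M},\quad \omega:=\frac{\eta}{100},\quad K:=\Big\lfloor\frac{\Delta}{2505\,\delta\epsilon}\Big\rfloor,\quad n:=\Big\lfloor\frac{\sigma^2}{\eta^2}\Big\rfloor,\quad m:=\Big\lfloor\frac{\Lambda}{20\epsilon}\Big\rfloor .$$
Take $c=10^{-12}$; we make no attempt to optimize constants. Under the hypotheses of either theorem, $\eta\le1/8000$ and $K,n,m\ge1$. Moreover $T=Knm$ satisfies $c\mathcal Q<T\le\mathcal Q$. In Theorem 3.2 we have $\sigma=1$ and $K\le n$. In Theorem 4.1 we have $\ln K\le(8000\eta)^{-2}$.

It suffices to construct, for every deterministic local algorithm, a function $f$ with
$$\operatorname{Lip}(f)\le4\sigma,\qquad \Lambda_f(1)\le5+2m\eta,\qquad f(0)-\inf f\le501\eta K, \tag{4}$$
such that none of the first $T$ queries is $(1,\eta/5)$-stationary.

To see this, let $\tilde f(x):=(M\delta/10)f(x/\delta)$. This function is $L$-Lipschitz, and it satisfies
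$$\Lambda_{\tilde f}(\delta)\le M/2+10m\epsilon\le\Lambda,\qquad \tilde f(0)-\inf\tilde f\le2505\,\delta\epsilon K\le\Delta .$$
A point $x$ is $(\delta,\epsilon)$-stationary for $\tilde f$ exactly when $x/\delta$ is $(1,\eta/5)$-stationary for $f$. Any algorithm for $\tilde f$ induces one for $f$. A bound on $\Lambda_f(\infty)$ rescales in the same way.

### A.4 Proof of Theorem 3.2

**The answers.** Run the schedule of Section 3.1. To a query $x_t$ in phase $i$, return the germ of
$$G_t(x):=\eta\sum_{j\le i}(5-\langle u_j,x\rangle)_++5\eta(K-i)+\langle c_t,x-x_t\rangle,$$
with $c_t$ as in (2). This uses only vectors that have already been chosen.

**A consistent objective.** After all $T$ queries, define the convex function
$$f_0(x):=\eta\sum_{j\le K}(5-\langle u_j,x\rangle)_+ .$$
It is $1$-Lipschitz because $K\le n\le\eta^{-2}$. A query $x_t$ in phase $i$ is orthogonal to $u_j$ for all $j>i$. Near $x_t$ we therefore have $G_t-f_0=h_t$, where
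$$h_t(x):=\Big\langle c_t+\eta\sum_{j>i}u_j,\ x-x_t\Big\rangle .$$

Apply Lemma 3.1 on any line. The terms $\eta\sum_{j>i}u_j$ contribute at most $1$ to the load. The vectors $c_t$ contribute at most $1$ from stale queries and at most $(m+1)\eta$ from fresh queries. Thus $\lambda\le2+(m+1)\eta$.

Let $\beta$ be given by Lemma 2.3, and put $f:=f_0+\beta$. This is a ReLU network with three hidden layers. Its germ at $x_t$ is that of $G_t$, so the algorithm, run on $f$, makes the queries $x_1,\dots,x_T$. At a.e. $x$, either $\nabla f(x)$ is within $\omega$ of $\nabla f_0(x)$, or $\nabla f(x)=\nabla G_t(x)$ for a query with $\|x-x_t\|\le\omega$. Hence $f$ is $2$-Lipschitz. Also,
$$\Lambda_f(\infty)\le2\lambda+\omega\le5+2m\eta,\qquad f(0)-\inf f\le5\eta K+2\omega,$$
so (4) holds.

**No query is stationary.** Fix a query $\bar x$. Since $\langle u_K,\bar x\rangle=0$, there is a least $k\in\{0,\dots,K-1\}$ with $\langle u_{k+1},\bar x\rangle\le2$. Define
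$$\xi:=-u_{k+1}+w_0+\eta\sum_{s\in S_k}w_s,\qquad\|\xi\|\le\sqrt3 .$$
Consider a.e. $x$ with $\|x-\bar x\|<3/2$. Then $\langle u_{k+1},x\rangle<5$, so $\langle\nabla f_0(x),\xi\rangle=\eta$.

Suppose that $\nabla f(x)=\nabla G_t(x)$, where $\|x-x_t\|\le\omega$ and $x_t$ belongs to phase $i$. If $k\ge1$, then $\langle u_k,\bar x\rangle>2$ forces $\langle u_k,x_t\rangle>0$, so $x_t$ was queried after $u_k$ was chosen. Hence $i\ge k$ in all cases.

- If $i>k$, the term of $G_t$ involving $u_{k+1}$ contributes $\eta$ to $\langle\nabla G_t(x),\xi\rangle$, and $\langle c_t,\xi\rangle\ge0$.
- If $i=k$, then $\langle\nabla G_t(x),\xi\rangle=\langle c_t,\xi\rangle=\eta$, whether $x_t$ is fresh or stale.

Thus $\langle\nabla f(x),\xi\rangle\ge\eta-\sqrt3\,\omega$ a.e. on the ball. By (1), $\operatorname{dist}(0,\partial_1f(\bar x))>\eta/5$. ∎

### A.5 Proof of Lemma 4.2

Set $R:=1/\eta$ and $\kappa:=8000\eta\le1$, and write $P_i^\perp:=\mathrm{Id}-P_i$.

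**A path of waypoints.** For $0\le j\le K$, define
$$\gamma_j:=\sum_{l=1}^jb_{j-l}\,e_l\in E_j,\qquad b_\tau:=\sqrt{256+\kappa^2(2\tau+1)} .$$
These vectors are nonnegative and increase coordinatewise with $j$. For $\tau\ge1$ we have $b_\tau-b_{\tau-1}\le\kappa^2/b_{\tau-1}\le\kappa/\sqrt\tau$. Therefore
$$\|\gamma_{j+1}-\gamma_j\|^2\le256+\kappa^2(2+\ln K)<17^2. \tag{5}$$
Summing $b_\tau^2\ge\kappa^2(2\tau+1)$ over $0\le\tau<j-i$ gives
$$\|P_i^\perp\gamma_j\|\ge\kappa(j-i)\qquad\text{for }j>i. \tag{6}$$

**Definition of $F$.** Let
$$D_j(z):=(\gamma_j-z)_+,\qquad r_j(z):=\|D_j(z)\|,\qquad \psi_j(z):=\sqrt{R^2+r_j(z)^2},$$
$$H(z):=\min_{0\le j\le K}\{\psi_j(z)-500\eta j\}.$$
Let $F$ be the convolution of $H$ with a smooth probability density supported in the unit ball. Each $D_j$ is $1$-Lipschitz. We also have $0\le D_j\le D_{j+1}$ coordinatewise, and $r_j\le r_{j+1}\le r_j+17$ by (5).

Since $\nabla\psi_j=-D_j/\psi_j$, both $H$ and $F$ are $1$-Lipschitz and nonincreasing in each coordinate. Along a unit-speed line, $(r_j^2)''\le2$, so $\psi_j''\le1/R=\eta$. Concavity of $\psi_j-\eta\|\cdot\|^2/2$ passes through minima and convolution, so $F''\le\eta$ along every such line. Since $|F'|\le1$, this gives $\Lambda_F(1)\le2+\eta$. The bound on the gap follows from
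$$F(0)\le\sqrt{R^2+1}\le R+\eta/2,\qquad F\ge R-500\eta K .$$

**Choice of $k$.** Fix $z\in E_{K-1}$. If $i<K$ and $\operatorname{dist}(z,E_i)\le2$, then $r_{i+1}(z)\ge16-2$. Hence there is a least index $a$ with $r_a(z)\ge10$, and $a\le i+1$ for every such $i$. Put $k:=\max\{a-1,0\}$. Every index $i$ allowed in part (b) then satisfies $i\ge a$.

If $k\ge1$, then $r_k(z)<10$. The first $k$ entries of $\gamma_k$ are at least $16$, so part (a) follows.

**Choice of $v$.** Build a set $\mathcal J$ of indices as follows. Start with $a$, and after each index $l$ add the first $l'$ with $r_{l'}(z)>2r_l(z)$, if there is one. Since $r_K(z)\le(1+1.7K)\,r_a(z)$, we have $|\mathcal J|\le3+2\ln K\le5\kappa^{-2}$. Define
$$\nu_l:=\frac{D_l(z)}{r_l(z)},\qquad v:=\nu_a+4\eta\max_{l\in\mathcal J}\nu_l,$$
where the maximum is coordinatewise. Then $v\ge0$ and $\|v\|\le1+4\eta\sqrt{|\mathcal J|}\le2$.

**Reduction to one piece.** Let $i$ and $z'$ be as in part (b). Then $\|P_iz'-z\|\le2\sqrt2$. The vector $\nabla F_i(z')=P_i\nabla F(P_iz')$ is thus an average of vectors $P_i\nabla H(p)$ with
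$$\|p-z\|\le4,\qquad\|P_i^\perp p\|\le1 .$$
Wherever $H$ is differentiable, $\nabla H(p)=-D_j(p)/\psi_j(p)$ for any minimizing index $j$. It therefore suffices to prove, for such $p$ and $j$, that
$$\langle P_iD_j(p),v\rangle\ge\eta\,\psi_j(p). \tag{7}$$
We will use that $\|P_i^\perp D_l(p)\|\le1$ for all $l\le i$, which holds because $\gamma_l\in E_i$.

**Two consequences of minimality.** First, $j\ge a$. Otherwise $r_j(p)<14$ and $r_{j+1}(p)<31$, so
$$\psi_{j+1}(p)-\psi_j(p)\le\frac{31^2}{2R}<500\eta,$$
and $j$ would not be minimizing.

Second,
$$\zeta:=\|P_i^\perp D_j(p)\|\le1+\psi_j(p)/8. \tag{8}$$
This is immediate if $j\le i$. If $j>i$, monotonicity gives
$$r_j(p)^2\ge\|P_iD_i(p)\|^2+\zeta^2\ge r_i(p)^2-1+\zeta^2 .$$
Minimality gives $0\le\psi_j(p)-\psi_i(p)\le500\eta(j-i)$, and (6) gives $\kappa(j-i)\le\zeta+1$. Together,
$$\zeta^2-1\le\psi_j(p)^2-\psi_i(p)^2\le1000\eta(j-i)\psi_j(p)\le(\zeta+1)\,\psi_j(p)/8 .$$
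Dividing by $\zeta+1$ proves (8).

**Proof of (7).** Suppose first that $r_j(p)\le4R$, so that $\psi_j(p)\le5/\eta$. Since $i,j\ge a$,
$$\langle P_iD_j(p),v\rangle\ge\langle P_iD_a(p),\nu_a\rangle\ge r_a(z)-4-1\ge5\ge\eta\,\psi_j(p).$$

Suppose instead that $r_j(p)>4R$, so that $r_j(p)\ge0.97\,\psi_j(p)$. Let $l$ be the largest element of $\mathcal J$ with $l\le j$. Then $r_l(z)\ge r_j(z)/2\ge r_j(p)/2-2$. Using (8) and $\psi_j\ge R\ge8000$, we obtain
$$\langle P_iD_j(p),\nu_l\rangle\ge\langle D_l(p),\nu_l\rangle-\zeta\ge r_l(z)-4-\zeta\ge0.36\,\psi_j(p)-7\ge\psi_j(p)/4 .$$
Since $P_iD_j(p)\ge0$ and $v\ge4\eta\nu_l$ coordinatewise, (7) follows. ∎

### A.6 Proof of Theorem 4.1

We use the parameters of Appendix A.3, the schedule of Section 3.1, and the floor $F$ of Lemma 4.2.

**The walls.** Fix a smooth function $\phi$ with $0\le\phi''\le1$, such that $\phi=0$ on $(-\infty,1]$ and $\phi'=1$ on $[3,\infty)$. In particular, $\phi\ge1$ on $[4,\infty)$. For $z\in\mathbb R^K$ and $y\in\mathbb R^{Kn}$, let $g_0:=0$ and
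$$g_s(z,y):=\sigma y_s-\eta\sum_{j=i+1}^{\min\{i+n,K\}}\phi(z_j)\quad(s\in S_i),\qquad \Pi(y):=\|(y-\mathbf 1)_+\| .$$
Each $g_s$ has gradient norm at most $\sqrt2\,\sigma$ and Hessian at least $-\eta\,\mathrm{Id}$. The function $\Pi$ is convex and $1$-Lipschitz.

Once all directions have been chosen, we regard $F,F_i,\Pi,g_s$ as functions of $x\in\mathbb R^d$, through $z_j(x):=\langle u_j,x\rangle$ and $y_s(x):=\langle w_s,x\rangle$. During the run, let $\hat z(x)$ and $\hat y(x)$ denote these vectors with the entries for unchosen directions replaced by zero.

**The answers.** Given a query $x_t$ in stage $s$, let $\alpha_t$ be the largest index maximizing $g_\alpha(\hat z(x_t),\hat y(x_t))$ over $0\le\alpha\le s$. Return the germ of
$$G_t(x):=F(\hat z(x))+\Pi(\hat y(x))+g_{\alpha_t}(\hat z(x),\hat y(x))+\mathbf 1_{\{\al_t=0\}}\,\eta\langle w_0,x-x_t\rangle .$$
Here the last term is present exactly when $\alpha_t=0$. In that case
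$$\sigma\langle w_s,x_t\rangle=g_s(\hat z(x_t),\hat y(x_t))<0,$$
and since $w_s\perp V_{s-1}$, the query is fresh.

**Breaking ties.** Suppose now that the run is complete, and let $x_t$ belong to stage $s$ and phase $i$. All coordinates chosen after this query vanish at $x_t$. Hence $g_\alpha(x_t)=0=g_0(x_t)$ for $\alpha>s$, so $\alpha_t$ maximizes $g_\alpha(x_t)$ over all $\alpha$. Also, $\phi$ and $(\cdot-1)_+$ vanish near zero. Near $x_t$ we therefore have
$$G_t=F_i+\Pi+g_{\alpha_t}+\mathbf 1_{\{\alpha_t=0\}}\,\eta\langle w_0,\cdot-x_t\rangle. \tag{9}$$

For each $\alpha\in\{0,\dots,Kn\}$, choose a smooth, nonnegative, compactly supported function $\chi_\alpha$. We require it to vanish near each $x_t$ with $\alpha_t=\alpha$, and to be positive at all other queries. Scale it so that its values, gradient and Hessian are bounded in norm by $\omega$. Define
$$f_0:=F+\Pi+\max_{0\le\alpha\le Kn}(g_\alpha-\chi_\alpha).$$
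At $x_t$, the index $\alpha_t$ is now the unique maximizer. Thus $f_0=F+\Pi+g_{\alpha_t}$ near $x_t$.

**Patching.** On a small neighborhood of $x_t$, the difference
$$h_t:=G_t-f_0=F_i-F+\mathbf 1_{\{\alpha_t=0\}}\,\eta\langle w_0,\cdot-x_t\rangle$$
is smooth and vanishes at $x_t$. Since $z(x_t)\in E_i$, the gradient of $F_i-F$ at $x_t$ lies in $\operatorname{span}\{u_j:j>i\}$ and has norm at most one. Parts (a) and (c) of Lemma 3.1 give $\lambda\le1+(m+1)\eta$.

Let $\beta$ be given by Lemma 2.3, and put $f:=f_0+\beta$. The germs of $f$ agree with all the answers, so the algorithm, run on $f$, makes the queries $x_1,\dots,x_T$. At a.e. $x$, one of the following holds:

- **(A)** $\nabla f(x)$ is within $2\omega$ of $\nabla(F+\Pi+g_\alpha)(x)$ for some $\alpha$.
- **(B)** $\nabla f(x)$ is the gradient of (9), for a query with $\|x-x_t\|\le\omega$.

**Verification of (4).** These alternatives give $\operatorname{Lip}(f)\le2+\sqrt2\,\sigma+\eta\le4\sigma$. The maximum in $f_0$ becomes convex after adding $(\eta+\omega)\|x\|^2/2$. Therefore
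$$\Lambda_f(1)\le(2+\eta)+(\eta+\omega)+(2\lambda+\omega)\le5+2m\eta .$$
Finally, $f(0)\le F(0)+\omega$ and $f\ge\inf F-2\omega$, so the gap is at most $501\eta K$.

**A test vector.** Fix a query $\bar x$, and write $\bar z:=z(\bar x)\in E_{K-1}$ and $\bar y:=y(\bar x)$. Let $k$ and $v$ be given by Lemma 4.2 for $\bar z$. Let $\nu:=(\bar y-\mathbf 1)_+/\Pi(\bar y)$, with $\nu:=0$ if $\Pi(\bar y)=0$. With the convention $u_0:=0$, define
$$\xi:=-\sum_{j=1}^Kv_ju_j-u_k+\sum_{s=1}^{Kn}\nu_sw_s+\frac\eta\sigma\sum_{s\in S_k}w_s+w_0 .$$
Then $\|\xi\|^2\le3^2+2^2+1<16$.

Every summand in (A) and (B) is nonincreasing along each $u_j$ and nondecreasing along each $w_s$, including $w_0$. Its gradient thus has a nonnegative inner product with each of the five terms of $\xi$. It suffices to find one such inner product that is at least $\eta$.

**No query is stationary.** Consider a.e. $x$ with $\|x-\bar x\|<3/2$. In case (A), Lemma 4.2(b) with $i=K$ supplies the required inner product.

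In case (B), we have $\|x_t-\bar x\|\le2$, so $\operatorname{dist}(\bar z,E_i)\le2$ for the phase $i$ of $x_t$. If $i\ne k$, Lemma 4.2(b) applies again. If $i=k$, write $\alpha=\alpha_t$. There are four possibilities.

1. $\alpha=0$. The false component satisfies $\langle\eta w_0,w_0\rangle=\eta$.

2. $\alpha\in S_k$. The wall satisfies $\langle\nabla g_\alpha(x),\frac\eta\sigma\sum_{s\in S_k}w_s\rangle=\eta$.

3. $\alpha\in S_{i'}$ with $i'<k\le i'+n$. Then $g_\alpha$ contains the term $-\eta\phi(z_k)$, and $z_k(x)\ge4$ by Lemma 4.2(a). Hence $\langle\nabla g_\alpha(x),-u_k\rangle=\eta$.

4. $\alpha\in S_{i'}$ with $i'+n<k$. By Lemma 4.2(a), all $n$ terms $\phi(z_j(x_t))$ in $g_\alpha$ are at least one. Since $g_\alpha(x_t)\ge0$, we get $y_\alpha(x_t)\ge\eta n/\sigma\ge\sigma/(2\eta)\ge7$. Thus $\Pi(\bar y)\ge4$. The vector $(y(x)-\mathbf 1)_+$ is within distance $2$ of $(\bar y-\mathbf 1)_+$, so
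$$\Big\langle\nabla\Pi(x),\sum_s\nu_sw_s\Big\rangle=\frac{\langle(y(x)-\mathbf 1)_+,\nu\rangle}{\|(y(x)-\mathbf 1)_+\|}\ge\frac{\Pi(\bar y)-2}{\Pi(\bar y)+2}\ge\frac13\ge\eta .$$

In all cases, $\langle\nabla f(x),\xi\rangle\ge\eta-8\omega=0.92\,\eta$. By (1),
$$\operatorname{dist}(0,\partial_1f(\bar x))\ge0.23\,\eta>\eta/5 .$$
This holds for each of the $T$ queries, so Appendix A.3 gives $\mathsf T>T>c\mathcal Q$. ∎
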